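# Guiding No-Regret Learners without Stability: An Equivalence with One-Way Functions and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A system designer plays a fixed zero-sum game for $T$ rounds against a no-regret learner, and wants the learner's mixed strategy to approach a target. Dinh, Bishop and Tran-Thanh achieved this when the learner is *stable* and the target is its unique minimax strategy. We drop both assumptions, and ask that the learner be close to the target in all but a vanishing fraction of the rounds. The target must then be admissible: no other strategy may do at least as well against every column. For every admissible target that is not pure, we prove that polynomial-time designers can guide all polynomial-time learners with regret $O(\sqrt T)$ if and only if infinitely-often one-way functions do not exist. The designer sees only realised actions and need not know the learner's code.

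The equivalence extends to learners with regret $O(T^\alpha)$ that keep $T^\beta$ random bits hidden, where $\alpha\ge1/2$ and $\beta>0$, whenever $2\alpha+\beta\le2$. This boundary is exact for relativising proofs. Beyond it, there is an oracle relative to which no such one-way function exists and yet some learner cannot be efficiently guided.

## 1 Introduction

We study a repeated two-player zero-sum game in which the column player is a system designer and the row player is a no-regret learner. The designer wants the learner to adopt a mixed strategy $x^*$. She may choose the payoff matrix beforehand, but afterwards her only instrument is her own play.

Dinh, Bishop and Tran-Thanh [1] introduced this problem, motivated by shared resources and security games. Their hypothesis was that the no-regret property can be exploited to guide the learner, and they confirmed it under two further assumptions. Each assumption raises a question.

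**Which games allow guidance?** The matrix in [1] is built so that $x^*$ is the row player's unique minimax strategy. A designer with limited control over the payoffs needs to know how much of this requirement is necessary.

**Which learners can be guided?** The learner in [1] is stable: it repeats its strategy whenever the designer plays her minimax strategy. Stability tells the designer what the learner will do next, and it is not implied by low regret. An attacker in a security game has no reason to offer it. The central question is therefore whether low regret is enough by itself.

### 1.1 Main Contributions

Guidance in this paper means that the expected distance between the learner's current mixed strategy and $x^*$, averaged over the rounds, tends to zero. Equivalently, the last iterate converges in probability when the designer privately picks the last round uniformly at random. One-way functions are always meant in the infinitely-often sense.

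1. The relevant condition on the matrix is admissibility of $x^*$, which is weaker than being the unique minimax strategy. Without it, some learner escapes every designer (Theorem 4). With it, every polynomial-time no-regret learner that hides $O(\log T)$ random bits can be guided in polynomial time (Theorem 7).

2. Our main result concerns admissible targets that are not pure. **All polynomial-time learners with regret $O(\sqrt T)$ can be guided in polynomial time if and only if one-way functions do not exist.** The same holds for regret $O(T^\alpha)$ and $T^\beta$ hidden bits, with $\alpha\ge1/2$, $\beta>0$ and $2\alpha+\beta\le2$ (Theorem 3).

3. When $2\alpha+\beta>2$, the equivalence fails relative to an oracle (Theorem 11). Our proof of the equivalence relativises, so this determines exactly how far such proofs can go.

The harder half of the equivalence is to build the designer. Without one-way functions, any efficiently samplable process can be forecast, but the forecaster may be polynomially slower than the sampler. Once the designer acts on her forecasts, the process includes the forecaster itself, and the construction becomes circular.

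We break the circle by forecasting a different interaction, in which the column player either reads the learner's hidden bits or ignores the learner altogether. That interaction is cheap to simulate. The real designer only tilts a fixed strategy by a small amount $\theta$ against her forecast. With exact forecasts, her interaction stays within relative entropy $O(\theta^2T^\beta)$ of the simulated one, and the forecaster remains accurate if this is $o(\log T)$. To exhaust the learner's regret she needs $\theta\gg T^{\alpha-1}$. The two requirements are compatible exactly when $2\alpha+\beta\le2$.

### 1.2 Related Work

Guidance to mixed strategies is known for stable learners [1], for several specific update rules [2], and for known continuous-time regularised dynamics [3]. Arbitrary no-regret learners can be steered to pure targets [4, 5]. To reach mixed equilibria, Zhang et al. [5] add action recommendations. Zhang, Ma and Mazumdar [6] ask which classes of learners are steerable, in a Stackelberg model with unknown payoffs. The hardness results of [7, 8] concern maximising payoff against a known learner, which is a different task.

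Neyman and Okada [9] used entropy to analyse players with little randomness. Pseudorandomness protects such players against efficient opponents [10, 11], and Theorem 9 adapts that idea by adding a regret safeguard. The closest earlier result is that of Hubáček, Naor and Ullman [11]. Building on Naor and Rothblum [12], they rule out low-randomness equilibria in a class of repeated zero-sum games when one-way functions do not exist. A noticeable gain in a single round is enough to break an equilibrium. A no-regret learner, however, can absorb a loss of order $\sqrt T$, so our forecasts must stay accurate while it reacts to sustained exploitation.

Our forecasting tool comes from [13, 14]; see also [15]. The cost of nesting inverters is a known obstacle in cryptography [16]. Using noise to keep an imitator near the distribution it was trained on is a known idea in imitation learning [17].

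## 2 Preliminaries

The row player's losses form a rational matrix $A\in[0,1]^{n\times m}$, with $n\ge2$, and the target $x^*\in\Delta_n$ is rational. Both are fixed. We write $e_i$ for unit vectors and $\|\cdot\|$ for the $\ell_1$ norm. Algorithms may toss coins of rational bias, since these can be simulated with exponentially small error.

We use the chain rule for relative entropy, Pinsker's inequality $\mathrm{KL}(Q\|P)\ge\frac12\|Q-P\|^2$, and the following case of the Donsker–Varadhan inequality. For every event $B$ and $\lambda>0$,
$$\lambda\,Q(B)\le \mathrm{KL}(Q\|P)+\ln\big(1+e^\lambda P(B)\big).\tag{1}$$

A polynomial-time function $\varphi$ is *(infinitely-often) one-way* if the following holds. For every randomised polynomial-time algorithm and every positive polynomial $p$, there are infinitely many lengths $\nu$ at which the algorithm inverts $\varphi$ on a uniform $\nu$-bit input with probability below $1/p(\nu)$. We use two standard theorems in their infinitely-often forms. Both relativise.

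**Theorem 1 (Impagliazzo and Luby [13]; see also [14, 15]).** *Suppose one-way functions do not exist. Let the pairs $(Y_{T,t},Z_{T,t})$, for $t\le T$, be samplable in time polynomial in $T$, and let $p$ be a positive polynomial. There is a randomised polynomial-time algorithm $I$ such that, for all large $T$ and all $t\le T$, the pair $(Y_{T,t},I(1^T,t,Y_{T,t}))$ is within total variation distance $1/p(T)$ of $(Y_{T,t},Z_{T,t})$.*

**Theorem 2 (Håstad, Impagliazzo, Levin and Luby [18]).** *If one-way functions exist, there is a polynomial-time generator that stretches $k$ bits to any prescribed polynomial length, and whose output no randomised polynomial-time test distinguishes from uniform with advantage $1/2$ for all large $k$.*

## 3 Problem Setting

Both players are randomised algorithms that receive the horizon $T$. In round $t$ they simultaneously choose a row $i_t$ and a column $j_t$, and both choices are announced. The public history is $h_t=(i_1,j_1,\dots,i_t,j_t)$. A player is *efficient* if it runs in time polynomial in $T$.

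The learner's *mixed strategy* $x_t$ is the law of $i_t$ given $h_{t-1}$. The probability of a history is a product of one factor for each player. Hence $x_t$ is a function of $h_{t-1}$ that does not depend on the designer's policy, and $i_t,j_t$ are independent given $h_{t-1}$.

**Definition 1.** A learner has *regret* $R(T)$ if, against every designer and for every row $i$,
$$\mathbb E\sum_{t=1}^T(A_{i_tj_t}-A_{ij_t})\le R(T).$$

**Definition 2.** A designer *guides* a learner if
$$\mathrm{Err}(T):=\mathbb E\,\frac1T\sum_{t=1}^T\|x_t-x^*\|\longrightarrow0.$$

The norm is inside the average, so cycling around $x^*$ does not count as success. Some exceptional rounds must be allowed, because a learner can play arbitrarily in any specified round at a cost of one unit of regret.

**Definition 3.** A learner *hides $k$ bits* if it draws a uniform seed $s\in\{0,1\}^k$ at the start, and obtains each $i_t$ by running a randomised program on $(T,s,h_{t-1})$ with fresh coins that it then discards. We write $X_t$ for the law of $i_t$ given $(s,h_{t-1})$, so that $x_t=\mathbb E[X_t\mid h_{t-1}]$.

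An algorithm that computes a mixed strategy from the history and samples from it hides no bits, and $x_t$ is its usual iterate.

For rational $\alpha\in[1/2,1)$ and $\beta\in(0,1)$, let $\mathcal L(\alpha,\beta)$ be the class of efficient learners with regret $O(T^\alpha)$ that hide $\lceil T^\beta\rceil$ bits. Let $\mathcal L(\alpha,1)$ be the class of *all* efficient learners with regret $O(T^\alpha)$, with no restriction on randomness or memory. These classes grow with $\alpha$ and $\beta$.

**Definition 4.** The target $x^*$ is *admissible* if no $x\in\Delta_n\setminus\{x^*\}$ satisfies $x^\top A\le x^{*\top}A$ in every coordinate.

**Theorem 3.** *Let $x^*$ be admissible and not pure, and let $2\alpha+\beta\le2$. The following are equivalent.*

1. *One-way functions do not exist.*
2. *For every integer $\kappa$, a single efficient designer guides all learners in $\mathcal L(\alpha,\beta)$ that take at most $T^\kappa$ steps per round.*
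3. *Every learner in $\mathcal L(\alpha,\beta)$ is guided by some efficient designer.*

The case $(\alpha,\beta)=(1/2,1)$ covers every efficient learner with regret $O(\sqrt T)$. Clearly 2 implies 3. Theorem 9 shows that 3 implies 1, and Theorem 10 shows that 1 implies 2.

Our counterexamples share a *base algorithm*. Put $J=\lceil\log_2T\rceil$ and $M=2^J$. Run projected gradient descent [19] on the observed columns, and round its iterates to vectors $z_t\in\Delta_n$ whose coordinates are multiples of $1/M$. These vectors have regret $O(\sqrt T)$ on every sequence of columns. A uniform *coin* $U\in\mathbb Z_M$ selects a row $\iota(z_t,U)$ with law exactly $z_t$. Define the designer's *gain* by
$$g_t=(e_{i_t}-z_t)^\top Ae_{j_t}\in[-1,1].$$
The regret of any learner is at most $O(\sqrt T)+\mathbb E\sum_tg_t$. A learner *falls back* by sampling from $z_t$ with fresh coins in all remaining rounds. Those rounds contribute zero to $\mathbb E\sum_tg_t$.

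## 4 Designing Games with an Admissible Target

A unique minimax strategy is admissible, since any $x$ as in Definition 4 would also be minimax. The converse fails: when $A$ is the identity matrix, every strategy is admissible.

Let $f(x)=A^\top(x-x^*)$. Since the entries of $A$ lie in $[0,1]$,
$$|f_j(x)-f_j(x')|\le\tfrac12\|x-x'\|,\qquad |f_j(x)|\le1.$$
Suppose $x^*$ is admissible. The cone generated by $\Delta_n-x^*$ is polyhedral, and $\max_j u^\top Ae_j>0$ for every nonzero $u$ in it. By compactness there is a rational $c\in(0,1/2]$ with
$$\max_jf_j(x)\ge c\|x-x^*\|\qquad\text{for all }x\in\Delta_n.\tag{2}$$

**Theorem 4.** *(a) If $x^*$ is not admissible, some efficient learner with regret $O(\sqrt T)$ and no hidden bits is guided by no designer.*

*(b) If $x^*$ is admissible and pure, a fixed mixed strategy guides every learner with regret $o(T)$.*

*Proof.* (a) Take a rational $x\ne x^*$ as in Definition 4. Put $u=x-x^*$ and
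$$\varepsilon=\min\Big\{\tfrac14\|u\|,\ \tfrac12\min_{i:x_i^*>0}x_i^*\Big\}.$$
The learner plays $z_t$, except that it plays $z_t+u/2$ when $\|z_t-x^*\|\le\varepsilon$. This is a probability vector by the choice of $\varepsilon$. The change never increases the loss, and it keeps every iterate at distance at least $\varepsilon$ from $x^*$.

(b) For pure $x^*$, the function $\|x-x^*\|$ is affine on $\Delta_n$. By (2) and the minimax theorem, some rational $y\in\Delta_m$ satisfies $f(x)\cdot y\ge c\|x-x^*\|$ for all $x$. Sampling from $y$ gives $\mathrm{Err}(T)\le R(T)/(cT)$. ∎

For a general admissible target we need a family of small perturbations of one strategy. The existence of its centre is the classical fact that an admissible strategy is a best response to a fully mixed one [20].

**Lemma 5.** *Let $x^*$ be admissible. There are a fully mixed rational $y^\circ\in\Delta_m$ and a constant $c_0>0$ such that, for $0<\theta\le1/4$, the formula*
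$$y(x)_j=y^\circ_j\big(1+\theta\,(f_j(x)-f(x)\cdot y^\circ)\big)$$
*defines an affine map $\Delta_n\to\Delta_m$ with $y(x^*)=y^\circ$ and $y(x)\ge y^\circ/2$. Moreover, for all $x,x'\in\Delta_n$,*
$$\mathrm{KL}\big(y(x)\,\|\,y(x')\big)\le\tfrac12\theta^2\|x-x'\|^2,\tag{3}$$
$$f(x)\cdot y(x')\ge\theta\big(c_0\|x-x^*\|^2-\|x-x'\|\big).\tag{4}$$

*Proof.* Let $\mathcal Y=\{y\in\Delta_m:y_j\ge c/m\text{ for all }j\}$. Given $x$, put weight $1-c$ on a maximising column in (2) and spread weight $c$ uniformly. The resulting $y\in\mathcal Y$ satisfies
$$f(x)\cdot y\ge\big((1-c)c-c/2\big)\|x-x^*\|\ge0.$$
By the minimax theorem, one $y^\circ\in\mathcal Y$ has $f(x)\cdot y^\circ\ge0$ for all $x$. It solves a rational linear system, so it can be chosen rational.

The entries of $y(x)$ sum to one, and $y(x)\ge y^\circ/2$ because $|f_j(x)-f(x)\cdot y^\circ|\le2$. Below, variances and covariances are taken over $j\sim y^\circ$. Bounding relative entropy by the $\chi^2$-divergence gives
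$$\mathrm{KL}\big(y(x)\|y(x')\big)\le2\theta^2\,\mathrm{Var}\big(f(x)-f(x')\big)\le\tfrac12\theta^2\|x-x'\|^2.$$
For (4), put $\mu=f(x)\cdot y^\circ\in[0,1]$. Then
$$f(x)\cdot y(x')=\mu+\theta\,\mathrm{Cov}\big(f(x),f(x')\big)\ge\theta\big(\mu^2+\mathrm{Var}f(x)-\|x-x'\|\big).$$
By (2), $\mu^2+\mathrm{Var}f(x)=\sum_jy_j^\circ f_j(x)^2\ge(c^3/m)\|x-x^*\|^2$. Take $c_0=c^3/m$. ∎

## 5 Convergence without Stability

From now on $x^*$ is admissible. We first reduce guidance to forecasting.

**Lemma 6.** *Suppose that in each round, given some information that includes $h_{t-1}$, the actions $i_t$ and $j_t$ are independent with laws $X_t$ and $y(\hat x_t)$. If the learner has regret $R(T)$, then*
$$c_0\,\mathrm{Err}(T)^2\le\frac{R(T)}{\theta T}+\mathbb E\,\frac1T\sum_t\|X_t-\hat x_t\|.$$

*Proof.* Averaging Definition 1 over $i\sim x^*$ gives $\mathbb E\sum_tf(X_t)\cdot y(\hat x_t)\le R(T)$. Apply (4). Since $x_t=\mathbb E[X_t\mid h_{t-1}]$, Jensen's inequality gives $\mathrm{Err}(T)^2\le\mathbb E\frac1T\sum_t\|X_t-x^*\|^2$. ∎

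Fix an enumeration of programs. Each is cut off after $T^\kappa$ steps per round, and plays row 1 if it has not produced a row. For all large $T$, a given learner with this running time is among the first $T$ programs. When few bits are hidden, the familiar method of treating programs as experts is enough.

**Theorem 7.** *Let $x^*$ be admissible. For every integer $\kappa$, a single efficient designer guides all learners that have regret $o(T)$, take at most $T^\kappa$ steps per round, and hide at most $\kappa\log_2T$ bits.*

*Proof.* Treat each pair consisting of one of the first $T$ programs and a seed as an expert. There are polynomially many. In each round, an expert predicts the empirical distribution of $T$ independent runs on the current history. Combine the experts by multiplicative weights [21], with the convex loss $\|x-e_{i_t}\|_2^2$, and let $\hat x_t$ be the weighted average prediction. Its total loss exceeds that of the true expert by $O(\sqrt{T\ln T})$.

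The conditional expected loss of a prediction $x$ is $\|x-X_t\|_2^2$ plus a term independent of $x$. The true expert has expected squared error at most $1/T$ per round. Hence $\mathbb E\sum_t\|\hat x_t-X_t\|_2^2=O(\sqrt{T\ln T})$. Play $j_t\sim y(\hat x_t)$ with $\theta=1/4$ and apply Lemma 6. ∎

### 5.1 One-way functions prevent guidance

Let $\rho=2(1-\max_ix_i^*)$ be the distance from $x^*$ to the nearest pure strategy.

**Lemma 8.** *Suppose a learner hides $k$ bits and, against a given designer, all of $X_1,\dots,X_T$ are pure with probability $\pi$. Then $\mathrm{Err}(T)\ge\rho\pi-\sqrt{2k/T}$.*

*Proof.* The quantity $\mathbb E\,\mathrm{KL}(X_t\|x_t)$ is the mutual information between $s$ and $i_t$ given $h_{t-1}$. These quantities sum to at most $k\ln2$. Pinsker's inequality and Cauchy–Schwarz give $\mathbb E\frac1T\sum_t\|X_t-x_t\|\le\sqrt{2k/T}$. The claim follows from the triangle inequality. ∎

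**Theorem 9.** *Suppose one-way functions exist and $x^*$ is not pure. For every rational $\beta\in(0,1]$, some learner in $\mathcal L(1/2,\beta)$ is guided by no efficient designer.*

*Proof.* We may assume $\beta<1$. The learner expands a seed of length $k=\lceil T^\beta\rceil$ into coins $U_1,\dots,U_T$ using Theorem 2, and plays $i_t=\iota(z_t,U_t)$. It falls back as soon as the cumulative gain exceeds $2\sqrt T$. Its regret is $O(\sqrt T)$ against every designer, efficient or not.

Suppose an efficient designer guides it. Until the learner falls back, each $X_t$ is pure. By Lemma 8, the probability of falling back therefore tends to one.

With uniform coins, however, the cumulative gain before falling back is a martingale with increments bounded by one. By Kolmogorov's inequality, the learner then falls back with probability at most $1/4$. Every large $k$ equals $\lceil T^\beta\rceil$ for some $T$ polynomial in $k$. Simulating the interaction thus distinguishes the generator from uniform with advantage above $1/2$ for all large $k$, a contradiction. ∎

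### 5.2 Without one-way functions, guidance is possible

We define a *reference interaction*. It begins by drawing a *hypothesis* $\sigma$.

- If $\beta<1$, then $\sigma$ consists of a uniform choice among the first $T$ programs and a uniform seed of length $\lceil T^\beta\rceil$. In round $t$, run the program twice, independently, on this seed and $h_{t-1}$, obtaining $i_t$ and $i_t'$. Draw $j_t\sim y(e_{i'_t})$.
- If $\beta=1$, then $\sigma$ is a uniform choice among the first $T$ interactive programs. Run it against independent draws $j_t\sim y^\circ$.

In both cases the pair $(h_{t-1},i_t)$ can be sampled in polynomial time, with no forecasting involved. Let $I$ be the algorithm that Theorem 1 provides for these pairs, with error $1/(2T^6)$. The designer applies $I$ to the *real* history.

> **Algorithm 1: Tilting against a reference forecast**
>
> Fix a rational $\theta$ within a factor of two of $(T^{\alpha-1-\beta}\ln T)^{1/3}$, capped at $1/4$.
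>
> In each round $t$:
> 1. Draw a forecast $\hat\imath_t=I(1^T,t,h_{t-1})\in[n]$ with fresh coins.
> 2. Play $j_t\sim y(e_{\hat\imath_t})$.

**Theorem 10.** *Suppose one-way functions do not exist, $x^*$ is admissible and $2\alpha+\beta\le2$. Against every learner in $\mathcal L(\alpha,\beta)$ that takes at most $T^\kappa$ steps per round, Algorithm 1 achieves*
$$\mathrm{Err}(T)=O\bigg(\Big(\frac{T^{2\alpha+\beta-2}}{\ln T}\Big)^{1/6}\bigg).$$

*Proof.* Let $T$ be large. Write $P_\sigma$ for the law of the reference history given $\sigma$, and $\bar P$ for the average of these laws. Let $H$ be the natural logarithm of the number of hypotheses. Then $H=O(T^\beta)$ if $\beta<1$, and $H=\ln T$ if $\beta=1$. On every history of positive $P_\sigma$-probability,
$$\ln\frac{P_\sigma(h_T)}{\bar P(h_T)}\le H.\tag{5}$$

We use three functions of $h_{t-1}$:

- $X_t$ is the law of $i_t$ under $P_\sigma$;
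- $\bar x_t$ is the law of $i_t$ under $\bar P$;
- $\hat x_t$ is the law of the forecast $\hat\imath_t$.

Since $y$ is affine, Algorithm 1 plays $y(\hat x_t)$. The reference column player plays $y(X_t)$ if $\beta<1$ and $y(x^*)$ if $\beta=1$, conditionally independently of $i_t$.

Let $Q_\sigma$ be the law of the history when the learner $\sigma$ faces an *exact* designer, who plays $y(\bar x_t)$. All these column strategies are fully mixed, so $Q_\sigma$, $P_\sigma$ and the real interaction with $\sigma$ have the same support.

*Step 1: The exact designer forecasts well and stays close to the reference.* Put $D_\sigma=\mathbb E_{Q_\sigma}\sum_t\|X_t-\bar x_t\|^2$. We claim that, uniformly in $\sigma$,
$$D_\sigma\le3H,\qquad \mathrm{KL}(Q_\sigma\|P_\sigma)=O(\theta^2T^\beta).\tag{6}$$

Suppose first that $\beta<1$. The laws $Q_\sigma$ and $P_\sigma$ differ only in how $j_t$ is drawn. By the chain rule and (3),
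$$\mathrm{KL}(Q_\sigma\|P_\sigma)\le\tfrac12\theta^2D_\sigma.$$
Next apply the chain rule to $Q_\sigma$ and $\bar P$, keep only the marginal of $i_t$ in each round, and use Pinsker's inequality. This gives
$$\mathrm{KL}(Q_\sigma\|\bar P)\ge\tfrac12D_\sigma.$$
Taking the expectation of (5) under $Q_\sigma$, we obtain
$$H\ge \mathrm{KL}(Q_\sigma\|\bar P)-\mathrm{KL}(Q_\sigma\|P_\sigma)\ge\tfrac12(1-\theta^2)D_\sigma.$$
Both parts of (6) follow.

If $\beta=1$, the left side of (5) equals $\sum_t\ln\big(X_t(i_t)/\bar x_t(i_t)\big)$. Its expectation under $Q_\sigma$ is at least $D_\sigma/2$. Also, (3) gives $\mathrm{KL}(Q_\sigma\|P_\sigma)\le2\theta^2T$. So (6) holds in this case too.

*Step 2: The forecaster is accurate on the exact designer's histories.* Fix the learner's true program. Let $P$ and $Q$ be the joint laws of its uniform seed and the history, under $P_\sigma$ and $Q_\sigma$ respectively. When $\beta=1$ there is no seed to include.

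Let $B$ be the event that $\|\hat x_t-\bar x_t\|>T^{-2}$ for some $t$. Theorem 1 gives $\mathbb E_{\bar P}\|\hat x_t-\bar x_t\|\le T^{-6}$ for each $t$. By Markov's inequality and a union bound, $\bar P(B)\le T^{-3}$. The true program has weight $1/T$, so $P(B)\le T^{-2}$. Apply (1) with $\lambda=\ln T$, and average (6) over the seed:
$$Q(B)\le\frac{\mathrm{KL}(Q\|P)+1/T}{\ln T}=O\Big(\frac{\theta^2T^\beta}{\ln T}+\frac1T\Big).\tag{7}$$

*Step 3: The real designer behaves like the exact one.* Couple the real interaction with $Q$, using the same seed and the same rows for as long as the histories agree. In a round with $\|\hat x_t-\bar x_t\|\le T^{-2}$, inequality (3) and Pinsker's inequality let us couple the columns so that they differ with probability at most $T^{-2}$. Thus, with probability at least $1-Q(B)-1/T$, the two histories coincide and lie outside $B$. In the real interaction, it follows that
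$$\mathbb E\,\frac1T\sum_t\|X_t-\hat x_t\|\le\sqrt{3H/T}+T^{-2}+2Q(B)+\frac2T.$$
Lemma 6 and (7) now yield
$$\mathrm{Err}(T)^2=O\Big(\frac{T^{\alpha-1}}\theta+\frac{\theta^2T^\beta}{\ln T}+\sqrt{H/T}\Big).$$
For our choice of $\theta$, the first two terms have order $(T^{2\alpha+\beta-2}/\ln T)^{1/3}$. The third term is $O(T^{(\beta-1)/2})$ if $\beta<1$, and $\sqrt{(\ln T)/T}$ if $\beta=1$. Since $\alpha\ge1/2$, it is of smaller order in both cases. ∎

This completes the proof of Theorem 3. Every argument remains valid when all algorithms have access to a common oracle.

## 6 The Limit of the Equivalence

Beyond the line $2\alpha+\beta=2$, a designer who exploits the learner enough to guide it also reveals information to it. We construct a learner that uses this information to reach sources of pseudorandomness that it could not have reached alone.

**Theorem 11.** *Let $x^*$ not be pure, and let $2\alpha+\beta>2$. There is an oracle relative to which one-way functions do not exist, and some learner in $\mathcal L(\alpha,\beta)$ is guided by no efficient designer.*

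Decreasing $\beta$ if necessary, assume $\beta<1$. Fix a rational $\gamma$ with $2-2\alpha<\gamma<\beta$, and let $L$ be the least power of two that is at least $T^{1-\gamma}$.

For each large $T$, the oracle has *levels* $\ell=1,\dots,J$. Level $\ell$ consists of the following data, all chosen independently and uniformly:

- a token $\tau_\ell\in\{0,1\}^{J^2}$;
- a table $W_\ell:[M^\ell]\to\mathbb Z_M^L$;
- a permutation $\pi_{\ell,q,u,b}$ of $[M^\ell]$ for each $q\in[J^2]$, $u\in[L]$ and $b\in\mathbb Z_M$.

Let $\tau_0$ be the zero string. There are three kinds of query.

- A *sample query* $(1^T,\ell,\tau,q,u,b,r)$ returns $\bot$ unless $\tau=\tau_{\ell-1}$. With the correct token, it returns
$$W_\ell\big(\pi_{\ell,q,u,b}(r)\big)+\tau_\ell(q)\,b\,e_u\in\mathbb Z_M^L.$$
- A *disclosure query* $(1^T,\ell,1^{M^\ell})$ returns all the data of level $\ell$, which has size polynomial in $M^\ell$.
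- The remaining queries decide a fixed PSPACE-complete language.

An algorithm *names* $\tau_\ell$ if it outputs it, or uses it as the token in a sample query at level $\ell+1$ for the same horizon.

**Lemma 12.** *An algorithm that runs for $N$ steps, on an input independent of the oracle, names $\tau_\ell$ with probability at most $2N^2/M^\ell$. The probability includes the choice of the oracle.*

*Proof.* We may assume $N<M^\ell$, so that no level from $\ell$ upwards can be disclosed. Consider a simulation in which distinct level-$\ell$ sample queries with the correct token receive independent uniform answers, and all level-$(\ell+1)$ sample queries receive $\bot$. The algorithm's view is then independent of $\tau_\ell$. It names $\tau_\ell$ with probability at most $N2^{-J^2}\le N/M^\ell$.

Sample the table and the permutations lazily. The real run can be coupled with the simulation until the algorithm names $\tau_\ell$, or two distinct level-$\ell$ queries reach the same table entry. Each new query reaches a previously used entry with probability at most $N/M^\ell$. A union bound completes the proof. ∎

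*Proof of Theorem 11.* We show that both assertions hold for almost every oracle.

*Step 1: There are no one-way functions.* Let $\varphi$ be computed in polynomial time $N=N(\nu)\ge\nu$ on $\nu$-bit inputs. It can query only horizons $T\le N$. Call level $\ell$ of such a horizon *cheap* if $M^{\ell-1}\le N^7$. All cheap levels can be disclosed in polynomial time, and $\varphi$ can disclose no others.

Let $\varphi'$ be obtained from $\varphi$ by answering $\bot$ to every sample query at a level that is not cheap. The two computations differ only if $\varphi$ names $\tau_{\ell-1}$ for such a level $\ell$. There are at most $N^2$ pairs $(T,\ell)$. By Lemma 12, the fraction $\varepsilon_\nu$ of inputs on which $\varphi\ne\varphi'$ has expectation at most $2/N^3$. These expectations are summable, so $\varepsilon_\nu\to0$ almost surely.

The inverter discloses the cheap levels, and then uses the PSPACE oracle to sample a uniform preimage under $\varphi'$. On input $\varphi'(w)$ with $w$ uniform, its output is also uniform. It therefore inverts $\varphi$ with probability at least $1-2\varepsilon_\nu$. There are only countably many algorithms $\varphi$, so almost surely none is one-way.

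*Step 2: The learner.* Divide time into blocks of $L$ rounds, the last possibly shorter. The learner passes through the stages $(\ell,q)\in[J]\times[J^2]$ in lexicographic order. In stage $(\ell,q)$ it tries to learn the bit $\tau_\ell(q)$.

At the start of each block it takes uniform $u\in[L]$, $b\in\mathbb Z_M$ and $r\in[M^\ell]$ from an unused part of its seed. It makes the corresponding sample query with its guess of $\tau_{\ell-1}$, and uses the answer as the coins $U_t$ for that block, playing $i_t=\iota(z_t,U_t)$. The $u$-th round of the block is its *test round*.

Let $G$ be the total gain in the current stage, and let $G'$ be $L$ times the total gain in that stage's test rounds. Put $\Lambda=\lfloor T^\alpha/J^3\rfloor$. The stage ends when $G\ge\Lambda$ at the end of a full block. The learner then guesses $\tau_\ell(q)=0$ if $G'\ge\Lambda/2$, and $\tau_\ell(q)=1$ otherwise. It falls back if a query returns $\bot$ or all stages have ended.

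The seed needs $O(J^2T^\gamma)$ bits, which is at most $T^\beta$ for large $T$. Each stage contributes gain at most $\Lambda+L$. Since $1-\gamma<2\alpha-1<\alpha$, the regret is $O(\sqrt T)+J^3(\Lambda+L)=O(T^\alpha)$. So the learner belongs to $\mathcal L(\alpha,\beta)$.

*Step 3: Its guesses are correct.* Fix any oracle and any designer, and consider a stage in which the learner holds the correct $\tau_{\ell-1}$. Condition on everything before a given block. Because each $\pi_{\ell,q,u,b}$ is a permutation, the table index is uniform and independent of $(u,b)$.

If $\tau_\ell(q)=0$, the coins of the block, and hence all its play, are independent of $u$. Then $L$ times the gain in the test round is an unbiased estimate of the block's gain. So $G'-G$ is a martingale over the full blocks of the stage.

If $\tau_\ell(q)=1$, the shift $b$ makes the coin of the test round uniform and independent of all earlier coins. The gain in that round has mean zero, so $G'$ itself is a martingale.

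In either case there are at most $T/L$ increments, each bounded by $2L$. By the maximal form of Azuma's inequality, the martingale reaches absolute value $\Lambda/2$ with probability at most
$$2\exp\Big(-\frac{\Lambda^2}{32\,TL}\Big)=\exp\big(-T^{\Omega(1)}\big),$$
where we used $2\alpha+\gamma>2$. If it does not, then at the end of the stage $G'>G-\Lambda/2\ge\Lambda/2$ in the first case, and $G'<\Lambda/2$ in the second. The guess is correct in both. By a union bound over the stages, all guesses are correct except with probability $\exp(-T^{\Omega(1)})$.

*Step 4: No efficient designer guides it.* When all its guesses are correct, the learner falls back only after learning $\tau_J$. The learner and an efficient designer together form a polynomial-time algorithm. By Lemma 12, they find $\tau_J$ with probability at most $\mathrm{poly}(T)/M^J=T^{-\omega(1)}$.

The probability of falling back, averaged over the oracle, is therefore summable in $T$. For almost every oracle it tends to zero, simultaneously for the countably many efficient designers. Lemma 8 then gives $\liminf_T\mathrm{Err}(T)\ge\rho>0$. ∎

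## 7 Conclusion

We have determined when low regret alone lets an efficient designer guide every efficient learner with regret $O(\sqrt T)$, in the sense of Definition 2. It never does for inadmissible targets, and it always does for admissible pure targets. For every other target, it does exactly when one-way functions do not exist. Under standard cryptographic assumptions, some restriction on the learner, such as stability or little hidden randomness, is therefore unavoidable. Conversely, any such learner that resists efficient guidance to an admissible target implies a one-way function.

Two questions remain. On the line $2\alpha+\beta=2$ our error decays only as a power of $\log T$, and we do not know the optimal rate. Above the line, Theorem 11 excludes only relativising proofs, and it is open which complexity assumption characterises guidance there.
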